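# One Adaptive Query Suffices: Minimax Error for Low-Sensitivity Queries over a Bounded Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic has *low sensitivity* if replacing one of $n$ records changes it by at most $1/n$. When $k$ such statistics are fixed in advance, one sample estimates all of their population values to within $O(\sqrt{\log k/n})$. When they are chosen adaptively, the best achievable error on records of $d$ bits has been open, as has its dependence on the number of rounds of adaptivity.

We show that for all $k\ge2$ and $d\ge C\log n$, the minimax error is
$$\min\left\{1,\ \frac{\min\{k,\ nd\log k\}^{1/4}}{\sqrt n}\right\}$$
up to a factor of $O(\log^3 n)$. The lower bound holds for every mechanism, private or not. The analyst who forces it asks a fixed list of queries and then a *single* adaptive one. Two rounds are therefore essentially as costly as any number of rounds, whereas two rounds of statistical queries cost only a constant factor more than one.

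## 1 Introduction

Datasets are expensive to collect, so they are usually analyzed more than once. A research group publishes a table of estimates, a second group reads it, and the second group then tests a new hypothesis on the same data. Classical guarantees do not cover this test, because the choice of hypothesis depends on the sample. The theory of *adaptive data analysis* [DFH+15, HU14] asks how accurately such questions can be answered by a mechanism that controls access to the data.

Most of the theory concerns *statistical queries*, which ask for the mean of a bounded function of one record. Two natural restrictions make these much easier. If the queries arrive in a few batches, the mechanism can spend a separate part of the sample on each batch. If records have only $d$ bits, about $\sqrt d\log k/\alpha^3$ samples suffice to answer $k$ fully adaptive queries with error $\alpha$ [BNS+16].

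Many statistics are not means. Examples include the training error of the best decision tree and the distance of a dataset from being well clustered. To cover them, Bassily et al. [BNS+16] considered arbitrary *low-sensitivity queries*. They obtained upper bounds through differential privacy and left their optimality open. Sample splitting has no obvious analogue here, since the value of a statistic on half of the sample may say little about its expectation at full size. We determine how much a bound on the number of rounds, or on $d$, helps for this class.

**Related Work.** In this discussion we suppress factors logarithmic in $n$ and $1/\alpha$. The transfer theorem of [BNS+16] shows that $\sqrt k/\alpha^2$ samples suffice for low-sensitivity queries; see also [DK22]. For large $k$, that paper lists the bound $d\log k/\alpha^3$, based on the median mechanism [RR10]. The usual analysis of that mechanism, with its $nd$ updates, gives $d\log^2k/\alpha^4$. We return to this discrepancy in Section 3.

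The earlier lower bounds in the table below all use statistical queries. The stronger ones apply only to mechanisms whose answers are also close to the empirical values.

| Source | Lower bound on $n$ | Mechanisms covered | Rounds |
|---|---|---|---|
| [HU14, SU15] | $\min\{\sqrt k,\sqrt d\}/\alpha$ | all | $O(\min\{k,d\})$ |
| [NSS+18], for $d\gtrsim k$ | $\sqrt k/\alpha^2$ | sample-accurate | $k$ |
| [LT24], for large $k$ | $\sqrt d\log k/\alpha^3$ | sample-accurate | $O(d)$ |
| [LT24], for large $k$ | $\sqrt d\log k/\alpha^2$ | all | $O(d)$ |
| This paper | $\min\{\sqrt k/\alpha^2,\ d\log k/\alpha^4\}$ | all | $2$ |

Gribelyuk et al. [GLL+26] have recently studied whether the first row, together with the non-adaptive cost, is attainable for statistical queries. Nonlinear queries were used to strengthen lower bounds for differential privacy in [De12], but privacy lower bounds do not constrain mechanisms that only need to be accurate.

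Our attack builds on fingerprinting [BUV14] in its score and divergence forms [CWZ23, LT24]. It also uses the one-time pads of [HU14] and the idea of discarding records with large scores from [SU15, NSS+18].

**Our Results.** Theorems 1 and 2 determine the minimax error up to a factor of $O(\log^3 n)$. This factor does not depend on $k$ or $d$, so the result also covers exponentially many queries. For $\alpha<c/\log^3n$, the sample complexity is the expression in the last row of the table, up to powers of $\log n$. Compared with the best earlier bound for all mechanisms on a bounded universe, the exponents of both $d$ and $1/\alpha$ double, and the number of rounds drops to two.

Section 3 presents the attack. Its main ingredient is a fingerprinting argument in which the analyst discards records *after* receiving all of the answers. Section 4 gives a matching mechanism for fully adaptive analysts. Complete proofs are in the appendices.

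## 2 Preliminaries

Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, and $G_R$ for the rows of a matrix $G$ indexed by $R$.

### 2.1 Background on Adaptive Data Analysis

Let $\mathcal X=\{0,1\}^d$.

**Definition 1 (Low-sensitivity query [BNS+16]).** A function $q:\mathcal X^n\to\mathbb R$ is a *low-sensitivity query* if $|q(x)-q(x')|\le1/n$ whenever $x$ and $x'$ differ in one record. Its value on a distribution $P$ over $\mathcal X$ is $q(P)=\mathbb E_{x'\sim P^n}\,q(x')$.

Any two values of such a query differ by at most $1$.

An *analyst* chooses $P$, possibly at random, and a *mechanism* receives $x\sim P^n$. The analyst, who does not see $x$, submits at most $k$ low-sensitivity queries $q_j$ and receives answers $a_j$. Each query may depend on earlier answers. The mechanism sees each query in full and may be computationally unbounded. The *error* of the interaction is $\max_j|a_j-q_j(P)|$.

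**Definition 2 (One-step analyst).** A *one-step* analyst first submits, all at once, a fixed list of queries that does not depend on $P$. After receiving the answers, it submits one more query.

We write
$$\rho=\rho(n,k,d)=\min\left\{1,\ \frac{\min\{k,\ nd\log k\}^{1/4}}{\sqrt n}\right\}.$$

### 2.2 Background on Random Matrices

We use three standard facts.

**Fact 1 ([Ver12]).** An $a\times p$ matrix with independent standard Gaussian entries has all singular values in $[\sqrt a-\sqrt p-t,\ \sqrt a+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$.

**Fact 2 (Concentration on the sphere [Ver18]).** The projection of a uniform unit vector in $\mathbb R^a$ onto a fixed $j$-dimensional subspace has norm at most $(\sqrt j+t)/\sqrt a$ with probability at least $1-2e^{-ct^2}$.

**Fact 3 ([Ver12]).** There is a set of at most $5^s$ unit vectors $v\in\mathbb R^s$ such that $\|w\|\le2\max_v|\langle v,w\rangle|$ for all $w\in\mathbb R^s$.

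## 3 Overfitting with one adaptive query

Our analyst is given in Algorithm 1. Its parameters are a target error $\alpha$ and positive integers $r,b,s$. It builds a population of $N=4n$ records, each holding one response from each of $r$ linear regression problems. Every problem has $p=bs$ coefficients.

Split the $p$ coordinates into $b$ blocks of size $s$. Let $V\subset\mathbb R^p$ contain a copy of the set from Fact 3 in each block, so that $|V|\le b5^s$. Lemma 1 below supplies a constant $C_1$, a design matrix $G\in\mathbb R^{N\times p}$ with rows $g_i$, and a query $q_{t,v}$ for each $t\in[r]$ and $v\in V$. Set
$$\Lambda=C_1\log^{3/2}n,\quad \eta=24\Lambda\alpha\sqrt b,\quad \tau=3C_1\eta\sqrt{\log n},\quad h=2\sqrt{r\log n},\quad m=20\alpha n.$$
Let $\mathbb F$ be a field of prime order in $(N,2N]$. Let $\nu=1-(1-1/N)^n\le1/4$ be the probability that a given record is sampled.

> **Algorithm 1: The one-step analyst**
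>
> 1. **Population.** For each $t\in[r]$, independently draw $\theta_t\sim\mathcal N(0,I_p/s)$ and a vector $z_t\in\mathbb R^N$ with independent entries of density $1/(\pi\cosh z)$. Let $y_t=G\theta_t+z_t$. Obtain $\bar y_t$ by clipping its entries to $[-n^2,n^2]$ and rounding to multiples of $1/n$. Draw independent uniform keys $\kappa_i\in\mathbb F$. Let $P$ be uniform on the records $(i,\bar y_{1,i},\dots,\bar y_{r,i},\kappa_i)$, $i\in[N]$.
>
> 2. **Fixed queries.** Submit all $q_{t,v}$ and receive answers $a_{t,v}$. Let $\tilde\theta_t$ be the minimum-norm minimizer of $\theta\mapsto\max_{v\in V}|2\Lambda a_{t,v}-\langle v,\theta\rangle|$.
>
> 3. **Tracing.** Set $M_{0,i}=0$. For $t=1,\dots,r$, compute
> $$A_t=\{i:|M_{t-1,i}|\ge h\},\qquad K_t=\{w:\|Gw\|_\infty\le1,\ G_{A_t}w=0\},$$
> $$w_t=\mathrm{Proj}_{K_t}\big((\tilde\theta_t-\theta_t)/\tau\big),\qquad M_{t,i}=M_{t-1,i}+\langle g_i,w_t\rangle\tanh z_{t,i}.$$
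> If $|A_r|>p/4$, let $\phi$ be the indicator of $A_r$. Otherwise let $\phi_i=M_{r,i}/(2h)$. Form $U\subseteq[N]$ by including each $i$ independently with probability $(1-\phi_i)/2$.
>
> 4. **Adaptive query.** Let $\ell=\max\{0,\lfloor\nu|U|-2m\rfloor\}$. Draw $\sigma$ uniformly from $\{0,\dots,9\}$ and a uniform polynomial $f$ over $\mathbb F$ of degree at most $\ell$ with $f(0)=\sigma$. Set $\chi_i=f(i)+\kappa_i$ for $i\in U$. Submit
> $$q^*(x)=\max_{f'}\ \frac{f'(0)}{9n}\,\min\{m,\ (\mathrm{agr}(f',x)-\ell)_+\}.$$
> Here $f'$ ranges over polynomials of degree at most $\ell$ with $f'(0)\in\{0,\dots,9\}$, and $\mathrm{agr}(f',x)$ counts the $i\in U$ for which $x$ contains a record with index $i$ and key $\chi_i-f'(i)$.

Records fit in $C_0r\log n$ bits, for an absolute constant $C_0$. Queries ignore strings that do not encode a record. We write $S\subseteq[N]$ for the set of indices in the mechanism's sample. We call $M_{t,i}$ the *score* of $i$, and say that the indices in $A_t$ are *accused*. An accused score never changes again, so $A_1\subseteq\dots\subseteq A_r$ and $|M_{r,i}|\le h+1$. In particular, $\phi\in[-1,1]^N$.

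Regression is what makes short records sufficient. One response per record determines $\Theta(n)$ coefficients, so $d$ bits per record determine about $nd/\log n$ of them. Asking about every direction in $V$ then forces the error of a whole block to be as small as that of one query. With $s$ of order $\log k$, this accounts for the term $nd\log k$.

Any accurate estimate of the coefficients is correlated with the noise in the sampled records. Hence the total score on $S$ is large. This alone is not enough, because the mechanism could place most of that score on a few records. The attacks of [SU15, NSS+18] prevent this by removing accused records from later queries, which requires many rounds. Step 3 instead restricts attention to directions $w$ with $G_{A_t}w=0$. These leave accused scores unchanged, and each accusation costs at most one of the $p$ dimensions. No further query is needed. If the accusations use up too many dimensions, the analyst has already identified a large part of the sample.

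Either way, $U$ is underrepresented in the sample. Step 4 uses Shamir's scheme [Sha79] to share a secret among the members of $U$. A typical sample holds enough shares to recover the secret, so $q^*(P)$ depends on it. The mechanism's sample holds too few. Even a mechanism that recognizes the attack is therefore unable to answer. The query $q^*$ has low sensitivity because replacing a record changes each agreement count by at most one.

**Theorem 1.** *There are constants $c,C>0$ such that for all $n\ge C$, $k\ge2$ and $d\ge C\log n$, there is a one-step analyst, asking at most $k$ low-sensitivity queries, against which every mechanism has error greater than $c\rho/\log^3n$ with probability at least $3/4$.*

The proof is in Appendix A. For example, $d=\lceil C\log n\rceil$ and $k=n$ already force error $n^{-1/4}$, up to logarithms. Without the last query, the empirical answers would have error $O(\sqrt{\log n/n})$.

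This example also shows that the bound $\tilde O(d\log k/\alpha^3)$ for low-sensitivity queries, stated in Table 1 and Section 6.1 of the arXiv version of [BNS+16], cannot hold as written. It would give error $\tilde O(n^{-1/3})$. The correct exponent of $1/\alpha$ is $4$. The transfer theorem of that paper is unaffected.

Theorem 1 rests on two lemmas. The first expresses regression coefficients as low-sensitivity queries. Least squares is unstable in the worst case, but it is stable when leverages and residuals are small, a property also used in [BHH+24]. We pass from such datasets to all datasets by a Lipschitz extension [McS34]. The proof is in Appendix C.

**Lemma 1.** *There are constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $n$ be sufficiently large, $p=bs\le c_1n$, $r\le n$ and $d\ge C_0r\log n$. Then there are a matrix $G$ and low-sensitivity queries $q_{t,v}$, depending only on these parameters, such that:*

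*(a) $\|G_R\|\le C_1\sqrt{p\log n}$ whenever $|R|\le p$;*

*(b) with probability at least $1-1/n$ over Step 1, $\ |q_{t,v}(P)-\langle v,\theta_t\rangle/(2\Lambda)|\le2\sqrt{s/n}$ for all $t$ and $v$.*

The second lemma bounds the total score from below. Let $D_t$ be the dimension of the smallest face of the polyhedron $K_t$ that contains $w_t$. Counting the tight constraints gives
$$D_t\ge p-|A_t|-|\{i:|\langle g_i,w_t\rangle|=1\}|.\tag{1}$$
This face dimension is the divergence of the projection, as in [MW00]. Integration by parts would relate it to the expected score. We use a change of variables instead, which gives a bound with high probability. The proof is in Appendix D.

**Lemma 2.** *For every mechanism and every $\lambda>0$, we have $\mathbb E\,e^{Z}\le1$, where*
$$Z=\sum_{t=1}^r\left[D_t\log\Big(1+\frac\lambda\tau\Big)-\lambda s\|\theta_t\|\|w_t\|-\frac{\lambda^2}2\big(n+s\|w_t\|^2\big)\right]-\lambda\sum_{i\in S}M_{r,i}.$$

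## 4 A matching mechanism

When $k\le nd\log k$, adding noise to the empirical answers achieves error $O(\rho)$. For larger $k$ we use Algorithm 2, a variant of the median mechanism [RR10]. It maintains a set $\mathcal C$ of candidate datasets that always contains $x$. Its tests follow the sparse vector technique [DNR+09]. As in [ZKC20], their thresholds depend on earlier outputs and are placed so that a rejection is reliable.

Let $L=2^J$ be the smallest power of two that is at least $\log_2(2k)$. For $0\le j\le J$, set $\Delta_j=12\rho\,2^{(j-J)/2}$ and $\beta_j=2^{j+1}$.

> **Algorithm 2: Median mechanism with calibrated tests**
>
> Initialize $\mathcal C=\mathcal X^n$. On each query $q$:
>
> 1. Let $\mu$ be a median of $q$ over $\mathcal C$.
> 2. Run $\mathrm{Test}(q,\mu,\mathcal C)$ and $\mathrm{Test}(-q,-\mu,\mathcal C)$. Replace $\mathcal C$ by the intersection of the two returned sets.
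> 3. If both tests accept, answer $\mu$. Otherwise return to Step 1.
>
> $\mathrm{Test}(q,\mu,\mathcal C)$:
>
> 1. Set $t_0=\mu$ and $t_{j+1}=t_j+\Delta_j$. Let $p_j$ be the fraction of $\mathcal C$ on which $q>t_j$.
> 2. Choose the largest $j\le J$ with $p_j\le2^{-2^j}$. The index $0$ always qualifies.
> 3. Let $u$ be $(q(x)-t_j)/\Delta_j$ clipped to $[0,1]$, and let $\vartheta=\frac\pi2\cdot\frac{e^{\beta_ju}-1}{e^{\beta_j}-1}$.
> 4. With probability $\sin^2\vartheta$, *reject* and return $\{x'\in\mathcal C:q(x')>t_j\}$. Otherwise *accept* and return $\{x'\in\mathcal C:q(x')\le t_{j+1}\}$.

In the usual median mechanism, an update has information cost proportional to $\log^2k$ and may remove only one bit from $\log_2|\mathcal C|$. Algorithm 2 treats $p_j$ as a $p$-value under the uniform distribution on $\mathcal C$. It uses a steep test only when a rejection would remove many bits. The cost per bit removed is then proportional to $\log k$, and there are only $nd$ bits to remove.

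**Theorem 2.** *For all $n,d\ge1$ and $k\ge2$, there is a mechanism whose expected error is at most $C\rho$ against every analyst asking $k$ adaptively chosen low-sensitivity queries.*

The proof is in Appendix B. Both theorems are information-theoretic: we do not claim that Algorithm 2 or the queries of Lemma 1 can be computed efficiently. We have not optimized the factor $\log^3n$ between them.

## A Proof of Theorem 1

We first analyze Algorithm 1 for general parameters and then choose them.

**Lemma 3.** *There is a constant $C_2\ge1$ with the following property. Suppose that $n\ge C_2$, the hypotheses of Lemma 1 hold, either $r=1$ or $p\ge C_2\alpha n$, and*
$$\sqrt{s/n}\le\alpha\le\frac1{C_2\log^2n},\qquad rps\ge C_2\alpha^4n^2\log^5n.$$
*Then every mechanism has error greater than $\alpha$ against Algorithm 1 with probability at least $3/4$.*

*Proof.* Define the bias of $\phi$ by
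$$B=\sum_{i\in S}\phi_i-\nu\sum_{i\in[N]}\phi_i=(1-\nu)\sum_{i\in S}\phi_i-\nu\sum_{i\notin S}\phi_i.$$

**Four likely events.** Let $\mathcal E_1$ be the event that the conclusion of Lemma 1(b) holds and $\|\theta_t\|\le3\sqrt{b\log n}$ for all $t$. By Lemma 1 and Fact 1, it fails with probability at most $3/n$.

Let $\mathcal E_2$ be the event that $Z\le5$ in Lemma 2, with $\lambda=1/\sqrt{nr}$. It fails with probability at most $e^{-5}<0.01$.

Let $\mathcal E_3$ be the event that $A_r\subseteq S$ and $\sum_{i\notin S}M_{r,i}\le20\sqrt{nr}$. Condition on the sampled indices, all $\theta_t$, the noise on $S$, the keys and the mechanism's coins. This fixes every $\tilde\theta_t$. Now reveal the noise outside $S$ one problem at a time. The vector $w_t$ is determined before problem $t$ is revealed, and the variables $\tanh z_{t,i}$ are independent and centered. Thus each score outside $S$ is a martingale with increments in $[-1,1]$, and the sum of these scores has variance at most $Nr$. By the Azuma and Chebyshev inequalities, $\mathcal E_3$ fails with probability at most
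$$2Ne^{-h^2/(2r)}+0.01=8/n+0.01.$$

Let $\mathcal E_4$ be the event that $\nu|U|-|S\cap U|\ge B/2-15\sqrt n$. Given $S$ and $\phi$, the left side has mean $(B+\nu N-|S|)/2$ and variance at most $N/4=n$. Also $\mathbb E|S|=\nu N$, and $\operatorname{Var}|S|\le n$ by the Efron–Stein inequality. Two applications of Chebyshev's inequality show that $\mathcal E_4$ fails with probability at most $0.02$.

**The bias is large.** Suppose that these four events hold and that all answers in Step 2 have error at most $\alpha$. We claim that $B\ge120\alpha n$.

If $|A_r|>p/4$, then $r>1$ because $A_1$ is empty, and so $p\ge C_2\alpha n$. Since $A_r\subseteq S$, we get $B\ge3p/16\ge120\alpha n$ for large $C_2$.

Now let $|A_r|\le p/4$. By $\mathcal E_1$ and $\sqrt{s/n}\le\alpha$, we have $|2\Lambda a_{t,v}-\langle v,\theta_t\rangle|\le6\Lambda\alpha$. Hence $|\langle v,\tilde\theta_t-\theta_t\rangle|\le12\Lambda\alpha$ for all $v\in V$. Applying Fact 3 in each block gives $\|\tilde\theta_t-\theta_t\|\le\eta$. Since $0\in K_t$,
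$$\|w_t\|\le\frac\eta\tau=\frac1{3C_1\sqrt{\log n}}\le1.$$
By Lemma 1(a), $\|G_Rw_t\|^2\le p/9$ whenever $|R|\le p$. Therefore fewer than $p/4$ indices satisfy $|\langle g_i,w_t\rangle|=1$, and (1) gives $D_t\ge p/2$. Moreover,
$$s\|\theta_t\|\eta\le72C_1\,p\,\alpha\log^2n\le p/8.$$
We have $\lambda\le\alpha\le\tau$, so $\log(1+\lambda/\tau)\ge\lambda/(2\tau)$. The terms of $Z$ that carry the factor $\lambda^2/2$ have total size at most $1$. Rearranging $Z\le5$ now yields
$$\sum_{i\in S}M_{r,i}\ge\frac{rp}{8\tau}-6\sqrt{nr}.$$
Together with $\mathcal E_3$ and $\nu\le1/4$, this gives
$$B\ge\frac{3rp}{64\tau h}-3\sqrt n\ge\frac{c\sqrt{rps}}{\alpha\log^{5/2}n}-3\sqrt n\ge\big(c\sqrt{C_2}-3\big)\alpha n.$$
Here $c$ depends only on $C_1$, so the claim follows for large $C_2$.

Since $\sqrt n\le\alpha n$, the claim and $\mathcal E_4$ imply the event
$$\mathcal F=\big\{|S\cap U|\le\nu|U|-2m\big\}.$$

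**The last query.** Condition on the sampled indices, all $\theta_t$ and $z_t$, the keys in $S$, the mechanism's coins and $U$. Suppose that $\mathcal F$ holds, so that $|S\cap U|\le\ell\le\nu|U|-2m$.

The keys outside $S$ are still independent and uniform, so the corresponding $\chi_i$ are uniform and independent of $f$. The remaining $\chi_i$ reveal at most $\ell$ values of $f$ at nonzero points. These values are uniform for every $\sigma$. Hence $q^*$, and the answer to it, are independent of $\sigma$.

Consider a fresh sample from $P$, with index set $S'$. The polynomial $f$ has agreement $|S'\cap U|$ with it. Every other polynomial of degree at most $\ell$ has agreement at most $\ell$. Thus $q^*(P)=\sigma\gamma$, where
$$\gamma=\frac1{9n}\,\mathbb E\min\{m,\ (|S'\cap U|-\ell)_+\}.$$
The variable $|S'\cap U|$ has mean $\nu|U|\ge\ell+2m$ and variance at most $n$. By Chebyshev's inequality, $\gamma\ge(1-n/m^2)\,m/(9n)>2\alpha$. Any answer is therefore within $\alpha$ of $\sigma\gamma$ for at most one of the ten values of $\sigma$.

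In total, the error is at most $\alpha$ with probability at most $11/n+0.04+0.1\le1/4$. ∎

*Proof of Theorem 1.* Let $\alpha=\rho/\log^3n$, and take $n$ sufficiently large.

Suppose first that $\alpha<n^{-1/2}$. Let the first bit of a record have mean $1/2+3jc/\sqrt n$, where $j$ is uniform in $\{0,\dots,4\}$, and set the other bits to zero. Ask for this mean. For small $c$, Pinsker's inequality puts all five sample distributions within total variation distance $1/20$ of the first. The answer has error at most $c/\sqrt n$ with probability at most $1/5+1/20=1/4$, which proves the theorem in this case.

Now suppose that $\alpha\ge n^{-1/2}$. Put $W=C_2\alpha^4n^2\log^5n$ and $Y=2W/(c_1n)$. Then $\alpha\le1/(C_2\log^2n)$ and
$$1\le W\le\frac{\min\{n^2,\ k,\ nd\log k\}}{\log^6n}.\tag2$$
We choose parameters that satisfy Lemma 3 and $rb5^s+1\le k$.

If $Y\le1$, take $r=s=1$ and $b=\lceil W\rceil\le c_1n$. The number of queries is at most $11W\le k$.

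If $Y>1$, take
$$r=\min\Big\{\lceil Y\rceil,\ \Big\lfloor\frac d{C_0\log n}\Big\rfloor\Big\},\qquad s=\lceil Y/r\rceil,\qquad b=\lfloor c_1n/s\rfloor.$$
Since $\alpha\le\log^{-3}n$, we have $r,s\le2Y\le\alpha^2n\le c_1n$. It follows that $p\ge c_1n/2\ge C_2\alpha n$, that $rps\ge W$, and that $rb\le4W$.

If $s=1$, there are at most $20W+1\le k$ queries. If $s\ge2$, then $r\ge d/(2C_0\log n)$, and (2) gives
$$2\le s\le2Y/r\le C\log k/\log^5n.$$
For large $n$ this implies both $k\ge n^5$ and $5^s\le\sqrt k$. The number of queries is then at most $n^2\sqrt k+1\le k$. Lemma 3 applies in each case. ∎

## B Proof of Theorem 2

We may fix the analyst's coins. Let $\Pi$ be the transcript, including the outcomes of any internal tests, and let $I_i=I(x_i;\Pi\mid x_{-i})$. The first lemma is a standard consequence of the information-theoretic approach to generalization [RZ16, XR17, FS18].

**Lemma 4.** $\ \mathbb E\max_j|q_j(x)-q_j(P)|\le\sqrt{\big(\sum_iI_i+\log2k\big)/(2n)}$.

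*Proof.* Since the records are independent, $I(x;\Pi)=\sum_iI(x_i;\Pi\mid x_{<i})\le\sum_iI_i$. Let $\Gamma(x,\Pi)$ denote the maximum in the statement. For a sample $x'$ independent of $\Pi$, the bounded differences inequality gives $\mathbb E\,e^{\lambda\Gamma(x',\Pi)}\le2k\,e^{\lambda^2/(8n)}$. By the Donsker–Varadhan inequality,
$$\lambda\,\mathbb E\,\Gamma(x,\Pi)\le I(x;\Pi)+\log2k+\lambda^2/(8n).$$
Optimize over $\lambda>0$. ∎

**Lemma 5.** *Let $Y$ take finitely many values. Given $Y=y$, let $O$ have density $f_y$ with respect to a measure of total mass at most $4$. If $|\sqrt{f_y}-\sqrt{f_{y'}}|\le\Delta$ pointwise for all $y,y'$, then $I(Y;O)\le16\Delta^2$.*

*Proof.* Let $g=\max_yf_y$ and $\Psi(u,g)=u\log(u/g)-u+g$. For $0\le u\le g$, we have
$$0\le\Psi(u,g)\le(g-u)^2/g\le4(\sqrt g-\sqrt u)^2.$$
Therefore $I(Y;O)=\mathbb E\int\Psi(f_Y,g)-\int\Psi(\mathbb Ef_Y,g)\le16\Delta^2$. ∎

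*Proof of Theorem 2.* If $\rho=1$, the empirical answers suffice. Otherwise $\log2k\le2n\rho^2$. By Lemma 4, it is enough to answer within $C\rho$ of the empirical values while keeping every $I_i\le C\rho^2$.

**Few queries.** Suppose that $k=n^2\rho^4$. Answer $q_j(x)+\rho\xi_j$, where the $\xi_j$ are independent with density $\frac32(1-|\xi|)_+^2$. The square root of this density is $\sqrt{3/2}$-Lipschitz. Given $x_{-i}$ and the past, $q_j(x)/\rho$ ranges over an interval of length at most $1/(n\rho)\le1$. Lemma 5 and the chain rule give $I_i\le24k/(n\rho)^2=24\rho^2$.

**Many queries.** Suppose that $d\log k=n\rho^4$, and use Algorithm 2. A test can reject only if $q(x)>t_j$, and can accept only if $q(x)<t_{j+1}$. Thus $x$ always remains in $\mathcal C$, and every answer is within $\sum_j\Delta_j\le41\rho$ of its empirical value. Each rejection at least halves $\mathcal C$, so there are at most $2(k+nd)$ tests.

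Define the *gain* of a test that returns $\mathcal C'$ as $\log_2(|\mathcal C|/|\mathcal C'|)$. Each iteration decreases $\log_2|\mathcal C|$ by at least the larger of its two gains. Hence the gains sum to at most $2nd$.

Fix the history before a test, which determines its index $j$. Let $H(x)=\sin^2\vartheta(x)$, and let $\bar g(x)$ be the expected gain given $x$. A rejection gains at least $2^j$. If $j<J$, an acceptance gains at least $p_{j+1}>2^{-2^{j+1}}$. In that case,
$$\bar g(x)\ge2^jH(x)+(1-H(x))\,2^{-2^{j+1}}\ge2^{j-1}H(x)+2^je^{-2\beta_j}.$$
If $j=J$, then $2^je^{-2\beta_j}=Le^{-4L}\le1/k$. In both cases,
$$2^j\big(H(x)+e^{-2\beta_j}\big)\le2\bar g(x)+1/k.\tag3$$

Replacing $x_i$ changes $\beta_ju$ by at most
$$\delta=\frac{\beta_j}{n\Delta_j}=\frac{\sqrt{2^jL}}{6n\rho}\le1,$$
where we used $L\le6\log k\le6n\rho$. For the resulting dataset $x'$,
$$|\vartheta(x')-\vartheta(x)|\le(e^\delta-1)\Big(\vartheta(x)+\frac{\pi/2}{e^{\beta_j}-1}\Big)\le C\delta\big(\sqrt{H(x)}+e^{-\beta_j}\big).$$
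Thus, for any value of $x_i$, twice the right side bounds the range of $\vartheta$ as the $i$th record varies. The square roots of the two outcome probabilities are $\sin\vartheta$ and $\cos\vartheta$. By Lemma 5 and (3), the information that the outcome carries about $x_i$, given this $x_{-i}$ and this history, is at most
$$C\delta^2\big(H(x)+e^{-2\beta_j}\big)\le\frac{CL}{n^2\rho^2}\Big(2\bar g(x)+\frac1k\Big).$$
This holds for every value of $x_i$, so we may average over its conditional distribution. Summing over the tests by the chain rule gives
$$I_i\le\frac{CL}{n^2\rho^2}\Big(4nd+\frac{2(k+nd)}k\Big)\le\frac{Cd\log k}{n\rho^2}=C\rho^2.\qquad∎$$

## C Proof of Lemma 1

For a set $E$ of pairs $(i,y)$, let $\hat\theta(E)$ be the minimum-norm minimizer of $\sum_{(i,y)\in E}(y-\langle g_i,\theta\rangle)^2$. Call $(E,\theta)$ *regular* if, for all $v\in V$,

- $|\langle v,\theta\rangle|\le c_1\Lambda/2$, and
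- $|\langle v,\hat\theta(E')-\theta\rangle|\le\Lambda\big(|E\setminus E'|/n+\sqrt{s/n}\big)$ for every $E'\subseteq E$ with $|E\setminus E'|\le c_1n$.

**Samples are regular.** Let $G$ have independent standard Gaussian entries. Draw one regression problem $(\theta,z,\bar y)$ as in Step 1, and let $S$ be the set of indices in $n$ uniform draws from $[N]$. Write
$$\Sigma=G_S^\top G_S,\qquad H=G_S\Sigma^{-1}G_S^\top,\qquad\omega_v=G_S\Sigma^{-1}v.$$
For small $c_1$ and large $n$, the following statements hold together with probability at least $1-n^{-4}$.

1. *$\|G\|\le3\sqrt n$, and $\|G_R\|\le C\sqrt{p\log n}$ whenever $|R|\le p$.* This follows from Fact 1 and a union bound over the at most $N^p$ sets of size $p$.

2. *$|S|\ge3n/4$, and $\sigma_{\min}(G_T)\ge\sqrt n/2$ whenever $T\subseteq S$ and $|S\setminus T|\le c_1n$.* The first claim follows from $\mathbb E|S|\ge0.88n$ and bounded differences. For the second, apply Fact 1 with $t=\sqrt n/5$ to each of at most $(e/c_1)^{c_1n}$ sets.

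3. *Every block of $\theta$ has norm at most $C\sqrt{\log n}$, and both $\|z\|_\infty$ and $\|(I-H)z_S\|_\infty$ are at most $C\log n$.* The first claim follows from Fact 1. The noise satisfies $\mathbb Ee^{\lambda z_i}=1/\cos(\pi\lambda/2)\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. Hence $\Pr[|\langle a,z\rangle|>t]\le4e^{-t/2}$ whenever $\|a\|\le1$, which gives the other two claims.

4. *For all $v\in V$ and all nonempty $R\subseteq S$,*
$$\|(\omega_v)_R\|\le C\|\omega_v\|\sqrt{\frac{|R|\log n+s}n},\qquad|\langle\omega_v,z_S\rangle|\le C\|\omega_v\|\|z_S\|\sqrt{\frac{\log n+s}n}.$$
Given $S$ and $z$, the direction of $\omega_v$ is uniform, because the law of $G_S$ is invariant under left multiplication by orthogonal matrices. Apply Fact 2 and a union bound, using $|V|\le n5^s$.

Assume that these statements hold. Then no response is clipped, so $\bar y_S=G_S\theta+z_S+e$ with $\|e\|\le1/\sqrt n$. Also $\|\omega_v\|\le2/\sqrt n$. Writing $\hat\theta_T$ for least squares on the indices $T$, we obtain
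$$|\langle v,\hat\theta_S-\theta\rangle|=|\langle\omega_v,z_S+e\rangle|\le C\log^{3/2}n\,\sqrt{s/n}.$$

The residual $\zeta=(I-H)(z_S+e)$ satisfies $\|\zeta\|_\infty\le C\log n$. Let $R\subseteq S$ have size $1\le j\le c_1n$, and let $T=S\setminus R$. The normal equations give
$$\hat\theta_T-\hat\theta_S=-(G_T^\top G_T)^{-1}G_R^\top\zeta_R=-\Sigma^{-1}G_R^\top(I-H_{RR})^{-1}\zeta_R,$$
where $H_{RR}=G_R\Sigma^{-1}G_R^\top$. By statements 1 and 2,
$$\|H_{RR}\|=\max_{w\ne0}\frac{\|G_Rw\|^2}{\|G_Sw\|^2}=1-\min_{w\ne0}\frac{\|G_Tw\|^2}{\|G_Sw\|^2}\le1-\frac1{36}.$$
Consequently,
$$|\langle v,\hat\theta_T-\hat\theta_S\rangle|\le36\|(\omega_v)_R\|\|\zeta_R\|\le\frac{C\log n\,\sqrt{j(j\log n+s)}}n\le C\log^{3/2}n\,\Big(\frac jn+\sqrt{\frac sn}\Big).$$
For large $C_1$, these bounds and statement 3 show that $(\{(i,\bar y_i):i\in S\},\theta)$ is regular. By Markov's inequality, we can fix a matrix $G$ that satisfies (a) and for which regularity fails with probability at most $n^{-3}$.

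**The queries.** For $x\in\mathcal X^n$, let $E_t(x)$ be the set of pairs (index, $t$th response) that occur in $x$. Define
$$q_{t,v}(x)=\inf_{(E^\circ,\theta^\circ)\text{ regular}}\left\{\frac{\langle v,\theta^\circ\rangle}{2\Lambda}+\frac{|E_t(x)\,\triangle\,E^\circ|}{2n}\right\}.$$
This is finite. Replacing a record changes each symmetric difference by at most two elements, so $q_{t,v}$ has low sensitivity.

Any two regular pairs satisfy
$$\frac{|\langle v,\theta-\theta^\circ\rangle|}{2\Lambda}\le\frac{|E\,\triangle\,E^\circ|}{2n}+\sqrt{s/n}.$$
If $|E\triangle E^\circ|\le c_1n$, this follows by comparing both parameters with $\hat\theta(E\cap E^\circ)$. Otherwise it follows from the first regularity condition. Hence $q_{t,v}(x)$ is within $\sqrt{s/n}$ of $\langle v,\theta_t\rangle/(2\Lambda)$ whenever $(E_t(x),\theta_t)$ is regular.

Apply Markov's inequality once more, with a union bound over $r\le n$ problems. With probability at least $1-1/n$ over Step 1, for every $t$ a fresh sample fails to be regular with probability at most $1/n$. Since the values of $q_{t,v}$ differ by at most $1$, we conclude that
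$$\Big|q_{t,v}(P)-\frac{\langle v,\theta_t\rangle}{2\Lambda}\Big|\le\sqrt{s/n}+\frac1n\le2\sqrt{s/n}.\qquad∎$$

## D Proof of Lemma 2

Condition on the sampled indices, the keys, the mechanism's coins, the responses $y_{t,i}$ for $i\in S$, and the noise $z_{t,i}$ for $i\notin S$. The queries in Step 2 are fixed, so this determines all of their answers and every $\tilde\theta_t$. Under this conditioning, $\theta_1,\dots,\theta_r$ are independent with densities
$$\psi_t(\theta)\ \propto\ e^{-s\|\theta\|^2/2}\prod_{i\in S}\frac1{\cosh(y_{t,i}-\langle g_i,\theta\rangle)}.$$
For $i\in S$ we have $z_{t,i}=y_{t,i}-\langle g_i,\theta_t\rangle$. By induction, $A_t$ and $K_t$ are functions of $\theta_1,\dots,\theta_{t-1}$ alone. This is why the accusations can be made after all of the answers have been given.

Fix $\theta_1,\dots,\theta_{t-1}$, and consider the map
$$\Phi(\theta)=\theta-\lambda\,\mathrm{Proj}_{K_t}\big((\tilde\theta_t-\theta)/\tau\big).$$
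Projection onto a convex set is monotone, so $\langle\Phi(\theta)-\Phi(\theta'),\theta-\theta'\rangle\ge\|\theta-\theta'\|^2$. In particular, $\Phi$ is injective.

Partition $\mathbb R^p$ according to the face $F$ of $K_t$ whose relative interior contains the projection. On the part indexed by $F$, projection onto $K_t$ agrees with orthogonal projection onto the affine hull of $F$. Thus $\Phi$ agrees there with an affine map of determinant $(1+\lambda/\tau)^{\dim F}$. The images of the parts are disjoint. Changing variables on each part gives
$$\mathbb E\left[\frac{\psi_t(\theta_t-\lambda w_t)}{\psi_t(\theta_t)}\Big(1+\frac\lambda\tau\Big)^{D_t}\ \middle|\ \theta_1,\dots,\theta_{t-1}\right]=\int_{\Phi(\mathbb R^p)}\psi_t\le1.\tag4$$

Replacing $\theta_t$ by $\theta_t-\lambda w_t$ adds $\lambda\langle g_i,w_t\rangle$ to the argument of the $i$th hyperbolic cosine. The function $\log\cosh$ has derivative $\tanh$ and second derivative at most $1$. Since $|\langle g_i,w_t\rangle|\le1$ and $|S|\le n$,
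$$\log\frac{\psi_t(\theta_t-\lambda w_t)}{\psi_t(\theta_t)}\ge-\lambda s\|\theta_t\|\|w_t\|-\frac{\lambda^2}2\big(n+s\|w_t\|^2\big)-\lambda\sum_{i\in S}\langle g_i,w_t\rangle\tanh z_{t,i}.$$
It follows that $e^Z$ is at most the product, over $t$, of the random variables inside the expectation in (4). Taking conditional expectations in the order $t=r,\dots,1$, and then removing the initial conditioning, gives $\mathbb E\,e^Z\le1$. ∎
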